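# Exact Anchor Thresholds for TDOA Positioning in Large Ultra-wideband Networks with Arbitrary Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ultra-wideband (UWB) tag that aids an inertial navigation observer hears a changing subset of the installed anchors. This paper determines the least $m$ for which arbitrarily large networks can be laid out so that noise-free Time Difference of Arrival (TDOA) measurements from *any* $m$ anchors fix the tag position *everywhere*. In three dimensions the answer is six. If the position must come from the standard linear least-squares formula, the answer is seven. Both values are attained on one explicit arc of a twisted cubic, and no sufficiently large network does better. The known guarantee for generic layouts requires eight anchors. In the plane the two thresholds are five and six. In dimension $n\geq4$ they are at most $n+5$, compared with the generic guarantee $2n+2$.

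**Index Terms:** Ultra-wideband, time difference of arrival, anchor placement, GPS-denied navigation, Ramsey theory.

## I. Introduction

Vehicles without satellite positioning often combine an Inertial Measurement Unit (IMU) with a network of UWB anchors. Hashim, Eltoukhy, Vamvoudakis, and Abouheaf [1] designed a nonlinear observer for this setting. Its correction terms use a position reconstructed at each instant from TDOA measurements by linear least squares (see also [2]). They assume that the tag always hears at least four anchors. This assumption counts anchors without naming them, which is natural because obstructions and lost packets decide which ones are heard.

Four is known to be too few. Ambiguous solutions were studied by Schmidt [3], by Abel and Chaffee [4], and, in the plane, by Compagnoni et al. [5]. Boutin and Kemper [6] proved that, for non-coplanar anchors, ambiguity occurs exactly when the anchors lie on one sheet of a hyperboloid of revolution with the tag at a focus. They later described the under-determined case [7]. Thus no count works for all layouts. On the positive side, $n+2$ anchors spanning $\mathbb R^n$ determine almost every position, and almost every set of $2n+2$ anchors determines all positions [6, Theorems 5.1 and 6.1]. Any eight anchors of a generic three-dimensional (3D) network therefore suffice.

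An installer, however, chooses the layout. A single good set of five anchors is easy to find, but every subset that might be heard has to be good. This raises a question that, to our knowledge, has not been studied: what is the smallest count for which an assumption like that of [1] can be made valid by design, however many anchors are installed?

*Contributions.* For noise-free measurements, arbitrary dropouts, and unrestricted tag positions, we prove the following.

1. On an explicit arc in 3D, any six anchors determine the position, and any seven make the least-squares formula of [1] valid.
2. Every sufficiently large 3D network contains five anchors that confuse two positions, and six anchors for which the formula breaks down somewhere. The required network size comes from Ramsey's theorem and is not optimized.
3. The corresponding planar thresholds are exactly five and six. For $n\geq4$, both are at most $n+5$.

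Section II fixes notation, and Section III states the problem. Section IV gives the layout, proves its optimality, and treats other dimensions. Section V works out an example, and Section VI concludes.

## II. Preliminaries and Notation

The Euclidean norm is $\|\cdot\|$, and affine functions are written $\ell(x)=e^\top x+e_0$. For anchors $h_1,\dots,h_m\in\mathbb R^n$ and a tag position $P$, put $\rho_i=\|P-h_i\|$. When $P\neq h_i$, put $u_i=(h_i-P)/\rho_i$.

An *affine dependence* is a vector $\lambda\in\mathbb R^m$ with $\sum\lambda_i=0$ and $\sum\lambda_ih_i=0$. A vector in $\mathbb R^m$ lists the values of an affine function at the anchors exactly when it is orthogonal to every affine dependence. For such $\lambda$, define

$$f_\lambda(P)=\sum_i\lambda_i\rho_i,\qquad T_\lambda(u)=\sum_i\lambda_i\big(\|u\|^2\|h_i\|^2-(u^\top h_i)^2\big).$$

The quadratic form $T_\lambda$ does not depend on the choice of origin. For $P=Ru$ with $\|u\|=1$ and $R\to\infty$,

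$$\rho_i=R-u^\top h_i+\frac{\|h_i\|^2-(u^\top h_i)^2}{2R}+O(R^{-2}), \tag{1}$$

uniformly in $u$ and in bounded $h_i$. Hence $2Rf_\lambda(Ru)\to T_\lambda(u)$ uniformly.

We use Ramsey's theorem [8]: for all $k,q,M$, if the $k$-element subsets of a sufficiently large set are colored with $q$ colors, then some $M$ elements have all their $k$-element subsets of one color. Its use to extract well-ordered point sets goes back to Erdős and Szekeres [9].

## III. UWB, TDOA, and Anchor Dropouts

A *network* is a finite set of distinct anchors with known positions.

**Assumption 1.** At each instant the tag obtains the exact range differences $d_{j,i}=\rho_j-\rho_i$ for at least $m$ identified anchors. The subset heard and the position $P$ are otherwise arbitrary.

Label a heard subset $h_1,\dots,h_m$, with $h_{m+1}=h_1$. Squaring $\rho_{i+1}=\rho_i+d_{i+1,i}$ gives the system $A\overline P=B$ of [1]. Here $\overline P=[P^\top,\rho_1]^\top$, and the $i$th rows are

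$$A_i=\big[(h_i-h_{i+1})^\top,\;-d_{i+1,i}\big],\qquad B_i=\tfrac12\big(d_{i+1,i}^2+\|h_i\|^2-\|h_{i+1}\|^2\big)+d_{i+1,i}\,d_{i,1}.$$

The observer is driven by

$$\overline P=(A^\top A)^{-1}A^\top B. \tag{2}$$

Call $P$ a *singular point* of the subset if $A^\top A$ is not invertible there. The rows of $A$ sum to zero, so with four anchors in 3D every point is singular. The same holds for coplanar anchors, which also confuse mirror images.

A network is **$m$-unique** if, for every $m$ of its anchors, distinct positions in $\mathbb R^n$ give distinct range differences. It is **$m$-regular** if no $m$ of its anchors have a singular point. Regularity implies uniqueness, and both persist when more anchors are heard. Let $\mu_n$ and $\nu_n$ be the least $m$ for which $\mathbb R^n$ contains arbitrarily large $m$-unique and $m$-regular networks, respectively.

The first lemma is essentially contained in [6]. We include a short proof.

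**Lemma 1.** Suppose that the anchors do not lie in a hyperplane.

(a) $P$ is singular if and only if some affine function $\ell(x)=e^\top x+e_0$ satisfies

$$\rho_i=\ell(h_i)\quad\text{for all } i. \tag{3}$$

In that case $\ker A$ is spanned by $[-e^\top,1]^\top$.

(b) Suppose that another position has the same range differences as $P$, or that $P$ is not an anchor and the Jacobian of the range differences has rank below $n$ at $P$. Then (3) holds with $\|e\|\geq1$.

(c) If (3) holds with $\|e\|>1$ and $\ell(P)>0$, then another position has the same range differences as $P$.

*Proof.* The first $n$ columns of $A$ are independent, and the last has entries $\rho_i-\rho_{i+1}$. This gives (a).

If $P'\neq P$ has ranges $\rho_i+\tau$, then $[(P'-P)^\top,\tau]^\top\in\ker A$. Hence $P'-P=-\tau e$ with $0<|\tau|\leq\|P'-P\|$. If instead the Jacobian annihilates $v\neq0$, then all $v^\top u_i$ equal one number $\tau$. It is nonzero because the anchors are not in a hyperplane. So (3) holds with $e=v/\tau$ and $|\tau|\leq\|v\|$. This gives (b).

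For (c), put $\tau=2\ell(P)/(\|e\|^2-1)>0$. Expanding shows that $\|P-\tau e-h_i\|^2=(\rho_i+\tau)^2$. ∎

**Lemma 2.** Let an affine dependence $\lambda$ have exactly two negative entries, $\lambda_a$ and $\lambda_b$, and let no three anchors be collinear. Then $f_\lambda>0$ on the line $h_ah_b$ outside the open segment $(h_a,h_b)$. Also, $T_\lambda>0$ in the direction of this line.

*Proof.* Choose the unit vector $v$ along the line so that $\rho_i=v^\top(h_i-P)$ for $i=a,b$. In

$$f_\lambda(P)=\sum_i\lambda_i\big(\rho_i-v^\top(h_i-P)\big),$$

the terms $a,b$ vanish and the terms with $\lambda_i>0$ are positive. The same is true of $T_\lambda(v)$ when the origin is on the line. ∎

**Lemma 3.** Let $P\in(h_2,h_3)$ be a singular point of a set of anchors that is not in a hyperplane and contains $h_1,h_2,h_3,h_k$. Suppose that $h_2-h_1$ and $h_k-h_3$ make angles below $45^\circ$ with $h_3-h_2$. Then another position has the same range differences as $P$.

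*Proof.* Let $v$ be the unit vector along $h_3-h_2$. Then $h_k-h_3$ and $h_1-h_2$ are positive multiples of $v+w$ and $-v+w'$, where $w,w'\perp v$ have norms below one.

The function $\ell(x)-v^\top(x-P)$ vanishes at $h_3$ and is nonnegative at $h_k$. Hence $(e-v)^\top(v+w)\geq0$. Likewise, $(e+v)^\top(-v+w')\geq0$. Adding gives $e^\top(w+w')\geq2$, so $\|e\|>1$. Moreover, $\ell(P)$ is a convex combination of $\rho_2,\rho_3>0$. Lemma 1(c) applies. ∎

## IV. Optimal Anchor Network

For $r,c>0$, consider the curve

$$\Gamma(s)=r\left[\frac{1-s^2}{1+s^2},\;\frac{2s}{1+s^2},\;cs\right]^\top,\qquad s\in\mathbb R. \tag{4}$$

This twisted cubic lies on a circular cylinder and is known in binocular vision as the horopter. The proof below starts from the classical fact that a quadric either contains a twisted cubic or meets it at most six times.

**Theorem 1.** Every network on $\Gamma$ is 7-regular. Suppose in addition that its parameters satisfy $|s|\leq\bar s$, where

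$$c^2(1+\bar s^2)^3<4. \tag{5}$$

Then it is 6-unique, and the range differences of any six anchors have a Jacobian of rank three everywhere except at those anchors.

*Proof.* Scale so that $r=1$. The polynomials $1+s^2$, $1-s^2$, $2s$, and $s(1+s^2)$ are independent and have degree at most three. Hence no four points of $\Gamma$ are coplanar, and Lemma 1 applies.

Let $P$ be singular for the anchors $\Gamma(s_1),\dots,\Gamma(s_m)$, where $m\geq6$. With $\ell$ from (3), define

$$F(s)=(1+s^2)^2\big(\|\Gamma(s)-P\|^2-\ell(\Gamma(s))^2\big).$$

Since $\|\Gamma(s)\|^2=1+c^2s^2$, this is a polynomial of degree at most six. Its coefficient $\kappa$ of $s^6$ and its value at $\mathrm i=\sqrt{-1}$ are

$$\kappa=c^2(1-e_3^2),\qquad F(\mathrm i)=-4(e_1+\mathrm ie_2)^2. \tag{6}$$

Suppose that $F\equiv0$. Then (6) gives $e=[0,0,\pm1]^\top$. For $x\in\Gamma$, the expression $\|x-P\|^2-\ell(x)^2$ reduces to

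$$1+\|P\|^2-e_0^2-2(P+e_0e)^\top x.$$

This affine function must vanish identically. Then $P=-e_0e$ and its constant term equals one, a contradiction. Thus $F\not\equiv0$. Since $F(s_j)=0$ for every $j$, we have $m=6$. This proves 7-regularity.

For six anchors, $F(s)=\kappa\prod_j(s-s_j)$ with $\kappa\neq0$. All roots are simple. Thus $P$ is none of the six anchors, since $P=\Gamma(s_j)$ would make $s_j$ a double root.

The factor $g(s)=\|\Gamma(s)-P\|+\ell(\Gamma(s))$ of $F$ equals $2\rho_j>0$ at $s_j$. It cannot vanish anywhere else, so $g>0$ on $\mathbb R$. As $s\to\pm\infty$, we have $g(s)/|s|\to c(1\pm e_3)$. Together with $\kappa\neq0$, this gives $|e_3|<1$. Now (5) and (6) yield

$$e_1^2+e_2^2=\frac{c^2}{4}(1-e_3^2)\prod_{j=1}^6\sqrt{1+s_j^2}<1-e_3^2. \tag{7}$$

Every singular point therefore has $\|e\|<1$, and Lemma 1(b) completes the proof. ∎

For a fixed network and tag positions in a bounded region, these conclusions survive sufficiently small displacements of the anchors. Indeed, $\ell$ depends continuously on $P$ and on four non-coplanar anchors. A sequence of failures would thus have a limit that is a singular point of seven anchors, or of six anchors with $\|e\|\geq1$.

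### A. Optimality of Six and Seven

Small networks can do better. The vertices of a tetrahedron and one interior point form a 5-regular network, because the strict triangle inequality contradicts (3) at the interior anchor. Such layouts cannot be made large.

**Theorem 2.** There is an integer $N_0$ such that every network of at least $N_0$ anchors in $\mathbb R^3$ contains

(a) five anchors for which two distinct positions have the same range differences, and

(b) six anchors with a singular point.

Consequently, $\mu_3=6$ and $\nu_3=7$.

*Proof.* Six coplanar anchors give both conclusions, so assume there are none. We select six anchors along a nearly straight chain, and then obtain a singular point from a winding argument.

*Step 1: Selecting the chain.* In orthonormal coordinates, write $h_i=(t_i,Y_i)$ with $Y_i\in\mathbb R^2$. Define the slopes $\sigma_{ij}=(Y_j-Y_i)/(t_j-t_i)$. Let

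$$K_\eta=\{(a,b):a>0,\ |b|\leq\eta a\},\qquad\delta=1/20.$$

We claim that there are coordinates and six anchors such that, for all increasing indices $i<j<k<l$:

- (C1) $t_i<t_j$ and $\|\sigma_{ij}\|\leq1/3$;
- (C2) $\sigma_{jk}-\sigma_{ij}\in K_\delta$;
- (C3) the determinants $\det[h_j-h_i,\,h_k-h_i,\,h_l-h_i]$ are nonzero and have one sign;
- (C4) $\|h_j-h_i\|\neq\|h_l-h_k\|$;
- (C5) $(\sigma_{56}-\sigma_{45})_1\geq(\sigma_{45}-\sigma_{34})_1$, where the subscript denotes the first coordinate.

Number the network arbitrarily and apply Ramsey's theorem four times.

First, color quadruples by the sign of the determinant. The zero color is excluded, which gives (C3). In particular, no three remaining anchors are collinear.

Second, cover the unit sphere by finitely many caps of radius $\arctan(1/3)$, and color each pair by a cap containing the direction of $h_j-h_i$. Taking the center of the selected cap as the $t$-axis gives (C1). Any two forward chords now make an angle below $45^\circ$.

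Third, color each triple by one of finitely many sectors of half-angle $\arctan\delta$ containing the nonzero vector $\sigma_{jk}-\sigma_{ij}$. A rotation about the $t$-axis gives (C2).

Fourth, color quadruples by whether (C4) holds. It cannot fail throughout five anchors, since $\|h_5-h_3\|>\|h_4-h_3\|$.

Keep eight anchors. If (C5) fails, reverse their order and replace $t$ by $-t$. This preserves (C1)–(C4) and exchanges the two sides of (C5). The first six anchors then satisfy the claim.

Let $\lambda^j$ be an affine dependence of the five anchors other than $h_j$, and write $f_j=f_{\lambda^j}$. By (C3) and Cramer's rule, we can choose the signs

$$\begin{aligned}\lambda^6&:(+,-,+,-,+,0),&\qquad\lambda^4&:(+,-,+,0,-,+),\\ \lambda^1&:(0,+,-,+,-,+),&\lambda^3&:(+,-,0,+,-,+).\end{aligned} \tag{8}$$

The vectors $\lambda^6,\lambda^1$ span all affine dependences. Hence the singular points of the six anchors are the zeros of

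$$\Phi=(f_6,f_1):\mathbb R^3\to\mathbb R^2.$$

The first and last entries in (8) show that $\lambda^3$ and $\lambda^4$ are positive combinations of $\lambda^6$ and $\lambda^1$.

*Step 2: Two regions of negative sign.* Write $\sigma\prec\sigma'$ if $\sigma'-\sigma\in K_{7\delta}$, and use $\preceq$ to allow equality. For $i<j<k$, the slope $\sigma_{ik}$ lies strictly between $\sigma_{ij}$ and $\sigma_{jk}$. Therefore

$$\sigma_{ik}-\sigma_{ij}\in K_\delta,\qquad\sigma_{jk}-\sigma_{ik}\in K_\delta. \tag{9}$$

For $P=(t,Y)$ with $t_2<t<t_5$, let $\alpha$ and $\beta$ be the slopes of $P-h_2$ and $h_5-P$. For $k=3,4$, let $G_k$ be the set of such $P$ with

$$\sigma_{12}\prec\alpha\preceq\sigma_{2k},\qquad\sigma_{k5}\preceq\beta\prec\sigma_{56}.$$

After clearing denominators, each condition places an affine function of $P$ in a convex cone. So $G_k$ is convex, and it contains $h_k$. We show that

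$$f_4<0\ \text{ on }G_3,\qquad f_3<0\ \text{ on }G_4. \tag{10}$$

Suppose that $\sigma\prec\sigma'$ and that one of them has norm at most $1/3$. With $d=\sigma'-\sigma$,

$$(1,\sigma)\times(1,\sigma')=(\xi,-d_2,d_1),\qquad|\xi|\leq\|d\|/3.$$

The squared tangent of its angle with $(0,0,1)$ is at most $(1+0.35^2)/9+0.35^2<1/3$. That angle is therefore below $30^\circ$.

Fix $P\in G_k$ and $i\in\{1,k,6\}$ with $h_i\neq P$. Apply this estimate and (9) to the identities

$$(h_i-P)\times(h_2-P)=(P-h_2)\times(h_i-h_2),$$

$$(h_5-P)\times(h_i-P)=(h_5-P)\times(h_i-h_5).$$

Use the first identity also with $i=5$. It follows that $u_5\times u_2$, $u_5\times u_i$, and $u_i\times u_2$ all make angles below $30^\circ$ with $(0,0,1)$. The only exception is that one of the last two may vanish when $i=k$.

Let $q$ be the midpoint of the shorter great-circle arc $u_2u_5$, and put $\gamma=q^\top u_2=q^\top u_5>0$. We claim that

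$$q^\top u_i\geq\gamma,\quad\text{strictly for }i=1,6. \tag{11}$$

If $u_2,u_i,u_5$ are linearly dependent, the cross products show that $u_i$ lies on the arc, and in its interior for $i=1,6$. This gives (11).

Otherwise, these directions form a spherical triangle whose angles are below $60^\circ$ at $u_2$ and $u_5$, and above $120^\circ$ at $u_i$. Suppose that $q^\top u_i\leq\gamma$. In each of the triangles $qu_2u_i$ and $qu_5u_i$, the larger side faces the larger angle. The angles at $u_2$ and $u_5$ would then sum to at least the whole angle at $u_i$, which is impossible. This proves (11).

Thus $q^\top(h_i-P)-\gamma\rho_i$ is zero for $i=2,5$, nonnegative for $i=k$, and positive for $i=1,6$. This also holds when $P=h_k$. Summing against $\lambda^{7-k}$ gives $-\gamma f_{7-k}(P)>0$, which is (10).

Part (a) now follows. Lemma 2 gives $f_4(h_2)>0$, and (10) gives $f_4(h_3)<0$. Hence the anchors $h_1,h_2,h_3,h_5,h_6$ have a singular point in $(h_2,h_3)$, and Lemma 3 applies.

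*Step 3: The two regions meet.* Let $\Delta=(\sigma_{56}-\sigma_{45})_1>0$. Take

$$\alpha=\sigma_{23},\qquad\beta=\sigma_{35}+\tau(\sigma_{35}-\sigma_{23}),$$

with $\tau>0$ chosen so that $(\beta-\sigma_{45})_1=(\sigma_{56}-\beta)_1=\Delta/2$. By (9) and (C5), we have $(\sigma_{45}-\sigma_{35})_1\leq\Delta$, and so $(\beta-\sigma_{35})_1\leq3\Delta/2$. The vectors $\beta-\sigma_{35}$, $\sigma_{45}-\sigma_{35}$, and $\sigma_{56}-\sigma_{45}$ lie in $K_\delta$. Consequently,

$$|(\beta-\sigma_{45})_2|\leq\tfrac52\delta\Delta,\qquad|(\sigma_{56}-\beta)_2|\leq\tfrac72\delta\Delta.$$

This gives $\sigma_{35}\prec\sigma_{45}\prec\beta\prec\sigma_{56}$. Also, $\sigma_{12}\prec\alpha\prec\sigma_{24}$.

Since $\sigma_{25}$ lies between $\sigma_{23}$ and $\sigma_{35}$, we can write $\sigma_{25}=\theta\alpha+(1-\theta)\beta$ with $0<\theta<1$. The point

$$P_0=h_2+\theta(t_5-t_2)(1,\alpha)$$

has slopes $\alpha,\beta$, so it lies in $G_3\cap G_4$. At every point of the broken line $h_3P_0h_4$, one of $f_3,f_4$ is therefore negative. Hence $\Phi$ avoids the closed first quadrant along this path.

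*Step 4: Behavior at infinity.* Suppose from now on, for a contradiction, that $\Phi$ has no zero. We show that $T=(T_{\lambda^6},T_{\lambda^1})$ has finitely many zeros on the unit sphere.

The two forms are linearly independent. Indeed, if $T_\lambda\equiv0$, then $S=\sum\lambda_ih_ih_i^\top$ satisfies $S=\operatorname{Tr}(S)\mathbf I_3$, so $S=0$. Thus $\lambda$ annihilates all quadratic polynomials. By (C3), a product of two affine functions can vanish at any five anchors and not at the sixth. Hence $\lambda=0$.

If $T(u)=0$ for a unit vector $u$, then $\|u\times h_i\|^2=\ell_u(h_i)$ for a unique affine function $\ell_u$. Its derivative along $u$ must vanish. Otherwise the anchors lie on a paraboloid of revolution, whose focus satisfies (3) by the focus-directrix property.

Suppose there are infinitely many zeros. By Bézout's theorem, the two forms share a real linear factor. Choose orthonormal coordinates $(x,y,z)$, for this step only, in which $T$ vanishes at every $u=(-b,a,0)$ with $a^2+b^2=1$. Then there are affine functions such that, on the anchors,

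$$x^2+z^2=\ell_1,\qquad xy=\ell_2,\qquad y^2+z^2=\ell_3,$$

and $\ell_u=a^2\ell_1+2ab\,\ell_2+b^2\ell_3$. Translate $x,y$ so that $\ell_2$ depends only on $z$. The identity $(a\partial_y-b\partial_x)\ell_u=0$ then shows that $\ell_1,\ell_3$ also depend only on $z$.

The monic quartic equation $(\ell_1-z^2)(\ell_3-z^2)=\ell_2^2$ allows at most four heights $z$. Each height determines $(x,y)$ up to a common sign. So the half-turn about the $z$-axis swaps the members of two disjoint pairs of anchors.

Let their indices be $i<j<k<l$. By (C1), $h_ih_l$ is the unique longest chord among these four anchors. The half-turn must therefore exchange $h_i$ with $h_l$, and $h_j$ with $h_k$. This contradicts (C4).

*Step 5: Winding.* Compactify $\mathbb R^3$ to a closed ball by adding the sphere of directions, and remove the finitely many zeros of $T$ from its boundary. The resulting space is simply connected. By (1), $\Phi/\|\Phi\|$ extends continuously to it, with boundary values $T/\|T\|$. It therefore has a continuous real argument $\vartheta$.

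Since $T$ is even, $\vartheta(u)-\vartheta(-u)\in2\pi\mathbb Z$ on the punctured sphere. This difference is continuous and odd, and the punctured sphere is connected. Hence

$$\vartheta(u)=\vartheta(-u). \tag{12}$$

Lemma 2 gives $f_1(h_3)>0$ and $f_6(h_4)>0$. By Step 3, $\Phi(h_3)$ lies in the open second quadrant and $\Phi(h_4)$ in the open fourth quadrant. Normalize $\vartheta(h_3)\in(\pi/2,\pi)$. Along $h_3P_0h_4$, the argument remains in $(\pi/2,2\pi)$. Therefore

$$\vartheta(h_4)>3\pi/2. \tag{13}$$

Now take a second route: from $h_3$ to $h_5$, then to $h_2$, then to $h_4$. On each leg, follow the line through the two anchors outside their segment, passing through infinity. By (12), $\vartheta$ is continuous along this route.

By (8) and Lemma 2, the functions $f_1$, $f_4$, and $f_6$ are positive on the respective legs, as are the corresponding forms at infinity. So the direction of $\Phi$ avoids the closed third quadrant, and $\vartheta$ remains in $(-\pi/2,\pi)$. This contradicts (13) and proves (b). Theorem 1 supplies the matching upper bounds. ∎

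Part (a) limits every observer in the model of [1]. Two vehicles at rest at the two positions, with equal attitudes and biases, produce identical IMU signals. If they hear only those five anchors, their TDOA signals also agree. No observer with a common initialization converges for both.

### B. Other Dimensions

**Theorem 3.** In the plane, $\mu_2=5$ and $\nu_2=6$. For $n\geq4$, we have $\mu_n\leq\nu_n\leq n+5$.

*Proof.* In the plane, (3) puts the anchors on a conic with nonzero quadratic part $\mathbf I_2-ee^\top$. A network with no six anchors on a conic is therefore 6-regular. For five anchors on a circle, the conic must be that circle, which forces $e=0$. By Lemma 1(b), networks on a circle are 5-unique.

Conversely, Ramsey's theorem, used as in Step 1, shows that a large planar network contains five collinear anchors or a strictly convex chain of five anchors satisfying (C1). Collinear anchors are neither unique nor regular. In a convex chain, the first four anchors have a dependence with signs $(+,-,+,-)$. Lemma 2, applied to $\pm\lambda$, gives $f_\lambda(h_2)>0>f_\lambda(h_3)$. Lemma 3 then rules out 4-uniqueness.

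The five anchors of the chain lie on a nondegenerate conic. They cannot occupy both branches of a hyperbola. Indeed, on $xy=1$, four points with abscissas $x_0<0<x_1<x_2<x_3$ have the dependence $\lambda_i=x_i/\prod_{j\neq i}(x_i-x_j)$. Its signs $(+,+,-,+)$ contradict convex position. Hence a focus of the conic satisfies (3), which rules out 5-regularity.

For $n\geq4$, choose $y_1,\dots,y_N\in\mathbb R^2$ with no six on a conic. For an index set $I$ of size $n+5$, let $L_I\subset\mathbb R^I$ be the three-dimensional space of affine functions of $y_i$. Let $V_I$ consist of the vectors

$$\Big(\sqrt{\|y_i-p\|^2+b^2}\Big)_{i\in I}\quad\text{and}\quad\big(\|y_i\|^2-(v^\top y_i)^2\big)_{i\in I},$$

where $p,v\in\mathbb R^2$ and $b\in\mathbb R$. The conic condition gives $V_I\cap L_I=\emptyset$. The semialgebraic set $W_I=\mathbb RV_I+L_I$ has dimension at most seven.

The matrices $Z\in\mathbb R^{I\times(n-2)}$ with $Zg\in W_I$ for some unit vector $g$ form a set of dimension at most

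$$(n-3)+7+(n+5)(n-3)=(n+5)(n-2)-1.$$

So we can choose $z_1,\dots,z_N\in\mathbb R^{n-2}$ such that, for every $I$, the matrix with rows $z_i^\top$ avoids this set.

Put $h_i=(y_i,\varepsilon z_i)$ with $\varepsilon>0$. The space $E_I$ of affine functions on the anchors indexed by $I$ does not depend on $\varepsilon$. It has dimension $n+1$ and is disjoint from $V_I$.

Suppose that some $I$ has singular points $P_\varepsilon$ along a sequence $\varepsilon\to0$. Their range vectors lie in $E_I$. If a subsequence of the points converges, then $E_I$ contains a vector of the first type in $V_I$. Otherwise, write $P_\varepsilon=Ru$, and pass to a subsequence with $R\to\infty$ and $u$ convergent. By (1), the vectors $\big(2R(\rho_i-R+u^\top h_i)\big)_{i\in I}\in E_I$ converge to a vector of the second type. Both cases are impossible, so the network is $(n+5)$-regular for small $\varepsilon$. ∎

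### C. Implementation Steps

Place the anchors on (4) subject to (5), and let Assumption 1 hold with $m=6$. Algorithm 1 specializes the solution procedure of [6] to this layout, on which it always returns a single position.

> **Algorithm 1: Position reconstruction under dropouts**
>
> 1. Form $A$ and $B$ from the anchors currently heard.
> 2. If $A$ has rank four, return the position given by (2). This always happens with seven or more anchors.
> 3. Otherwise, write the solutions of $A\overline P=B$ as $[(p_0-\rho e)^\top,\rho]^\top$, $\rho\in\mathbb R$.
> 4. Take the larger root of $\|p_0-\rho e-h_1\|^2=\rho^2$ and return $p_0-\rho e$.

In the last step, the leading coefficient $\|e\|^2-1$ is negative by (7), and the constant term is nonnegative. The true range $\rho_1>0$ is therefore the larger root. The observer of [1] thus receives the true position at every instant, whichever anchors drop out.

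## V. Numerical Results

Take $r=5$ m, $c=3/5$, and $\bar s=1$, so that (5) reads $2.88<4$. The arc makes half a turn around a cylinder of radius 5 m and rises 6 m. The parameters $\pm1/3$, $\pm1/2$, and $\pm1$ give the six anchors

$$(4,\pm3,\pm1),\qquad(3,\pm4,\pm1.5),\qquad(0,\pm5,\pm3),$$

with matching signs in each triple. They lie on the spheroid $\tfrac34(x+2)^2+y^2+z^2=37$, whose eccentricity $\|e\|=1/2$ agrees with (7).

The focus $P=(\sqrt{37/3}-2,0,0)\approx(1.512,0,0)$ lies in the convex hull of the anchors, and formula (2) fails there. With $h_1=(4,3,1)$, the quadratic in Algorithm 1 has roots of approximately $4.024$ and $-10.024$. The larger root recovers $P$.

Adding the seventh anchor $\Gamma(0)=(5,0,0)$ removes all singular points. By contrast, eight anchors at the corners of a box are singular along all three axes through the centers of opposite faces. On such an axis, the ranges depend only on one two-valued coordinate of the anchors, so (3) holds.

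Full rank does not by itself ensure good conditioning. At the point $P$ above, the seventh range differs from the affine prediction (3) by only about 3.6 cm. Noise sensitivity therefore needs a separate analysis.

## VI. Conclusion

With noise-free TDOA measurements, arbitrarily large 3D networks can be designed so that any six anchors determine every position and any seven support the linear least-squares formula. One arc attains both counts, and neither can be lowered for sufficiently large networks. The planar counts are five and six.

The size $N_0$ produced by Ramsey's theorem is very large, so the lower bounds do not exclude smaller counts in networks of moderate size. The largest 5-unique and 6-regular networks in 3D remain undetermined, as do the exact thresholds for $n\geq4$.
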